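# Multivariate Regression with Gross Errors on SPD Matrices: Hardness and Cycling under Transported Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the regression model of Zhang, Shi, Sun and Cheng for manifold-valued responses with gross errors. Their algorithm PALMR is analyzed with exact gradients, but is implemented with parallel transports in place of adjoint derivatives. We prove bounds, matching up to a constant factor, on how accurately the resulting fixed-point equations can be solved efficiently. The setting is the manifold of $n\times n$ symmetric positive definite (SPD) matrices, with fixed $n\ge2$ and a fixed gross-error threshold $\rho\le1$. Responses lie within distance $4\rho$ of the identity, and designs are bounded and concentrated on the origin and the signed coordinate vectors. A normalized residual $C\rho^4$ can be reached in polynomial time, whereas reaching $c\rho^4$ is PPAD-hard. With exact gradients and small $\rho$, every fixed tolerance can be reached in polynomial time. We also construct data with eight covariates on which the implemented algorithm, started near the identity with small nonsummable steps, stays bounded and oscillates forever. For this example the steps for the gross errors must be bounded away from zero.

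**Index Terms**—Manifold-valued data, gross error, parallel transport, PPAD, non-convergence.

## 1 Introduction

The subject of this paper is a shortcut commonly taken in multivariate regression on manifolds. The gradient of a geodesic regression loss involves adjoint derivatives of the exponential map, and implementations replace them by parallel transports [1], [3], [4]. Zhang, Shi, Sun and Cheng [1] do so in PALMR, their method for responses with gross errors, which they apply to diffusion tensor imaging (DTI). Their convergence theorem says that, under Lipschitz and Kurdyka–Łojasiewicz assumptions, bounded iterates computed with *exact* gradients converge. We ask how much of this guarantee can be recovered for the *transported* gradients that are actually used.

The idea behind our answer is the following. Two gross errors on opposite sides of a prediction leave it free to slide along a geodesic segment. With exact gradients, the direction in which a regression coefficient slides is also the direction in which it feels forces. Parallel transport separates these two directions by a small angle. We use this angle to make one coefficient act on another with almost no reaction, and then wire such couplings into an arbitrary sparse bipartite network.

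We make three contributions. They concern SPD matrices of a fixed size $n\ge2$, which includes DTI, and a gross-error threshold $\rho\in(0,1]$, which includes the tuning range of [1]. The data are bounded, and the design is concentrated on the origin and the signed coordinate vectors (Assumption 1).

First, transport changes the normalized gradient by $O(\rho^2)$, yet a regularized iteration solves the transported equations to accuracy $O(\rho^4)$.

Second, this order is optimal unless all PPAD problems can be solved in polynomial time. The lower bound applies to every algorithm, and holds for centered, sparse and well-conditioned designs. For small $\rho$, the exact stationarity equations on the same data have no such barrier.

Third, we show unconditionally that the convergence theorem of [1] does not extend to the implementation. Under the step-size conditions of Theorem 2, the iterates oscillate forever, for an open set of responses and initial points.

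### 1.1 Related work

Geodesic regression with exact Jacobi-field gradients is developed by Fletcher [2]. Kim et al. [3] introduce the transport approximation for multivariate regression. It is adopted in [1], and by Shin and Oh [4] for robust M-estimators. The analysis in [1] extends the PALM method [5]. Later work proves convergence and complexity bounds for inexact Riemannian methods under conditions on the size of the errors [6]–[9]. The transport error, however, need not decay along the iterations or vanish at critical points. Hanik and von Tycowicz [10] study existence, uniqueness and convergence for a different estimator, defined on Lie groups by a balance of forces. We know of no earlier hardness or cycling result for transported regression gradients.

For general operators, Diakonikolas [11] computes approximate fixed points of mildly expansive maps. Anagnostides et al. [12] give algorithms and hardness results near the nonexpansive regime, motivated by performative prediction. Our upper bound uses the classical device of regularizing a nearly monotone operator. The new point is that monotonicity fails only by the *square* of the transport error.

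Our lower bound reduces from the Pure-Circuit problem of Deligkas et al. [13]. The cycling network is a four-node version of Jordan's cyclic matching pennies [14]. The link between penalized outlier variables and Huber's loss is well known in Euclidean space [15].

## 2 Background

We recall the geometry of SPD matrices in subsection 2.1, the model and algorithm of [1] in subsection 2.2, and our source of hardness in subsection 2.3. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $n$.

### 2.1 The manifold of SPD matrices

Let $\mathcal S(n)$ be the symmetric matrices with the Frobenius inner product. Let $\mathcal M=\mathcal S_{++}(n)$ carry the metric $\langle v,v\rangle_p=\operatorname{tr}(p^{-1}vp^{-1}v)$. It is a Hadamard manifold [16]. We write $\mathrm{Log}$ for the inverse of $\mathrm{Exp}$, and $P_{pq}$ for parallel transport from $p$ to $q$. Then
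$$\mathrm{Exp}_p v=p^{1/2}e^{p^{-1/2}vp^{-1/2}}p^{1/2},\qquad P_{Ip}w=p^{1/2}wp^{1/2}.$$

Fix $\rho\in(0,1]$ and put $\kappa=\rho^2$. We mostly use the *scaled distance* $d_{\mathcal M}/\rho$, for which the exponential map at $I$ is $w\mapsto e^{\rho w}$. For $u,w,z\in\mathcal S(n)$ define
$$r(u,w,z)=\rho^{-1}\log\big(e^{-\rho w/2}e^{-\rho u/2}e^{\rho z}e^{-\rho u/2}e^{-\rho w/2}\big).\tag{1}$$
This function is odd in $(u,w,z)$, and equals $z-u-w$ when its arguments commute. It is analytic and even in $\rho$, with value $z-u-w$ at $\rho=0$. Hence
$$r(u,w,z)=z-u-w+\kappa\,\mathcal E(u,w,z;\kappa),\tag{2}$$
where $\mathcal E$ is smooth in all its arguments, including $\kappa\in[0,1]$.

Let $S(w)$ be the differential of the scaled exponential map at $w$, followed by transport back to $I$. In an eigenbasis of $w$, it multiplies entry $(i,l)$ by $\sinh(s)/s$, where $s=\rho(w_{ii}-w_{ll})/2$. Thus $S(w)$ is symmetric, $S(w)\succeq\mathrm{id}$, and $S(w)$ fixes matrices that commute with $w$.

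We use the orthonormal matrices $a=(E_{11}-E_{22})/\sqrt2$ and $b=(E_{12}+E_{21})/\sqrt2$. Their span exponentiates to a totally geodesic plane of scaled curvature $-\kappa/2$. With $S:=S(a)$,
$$Sa=a,\qquad Sb=\sigma b,\qquad \sigma=\frac{\sinh(\rho/\sqrt2)}{\rho/\sqrt2}.\tag{3}$$

### 2.2 Multivariate regression with gross errors

Given samples $(x_i,y_i)\in\mathbb R^d\times\mathcal M$, $i=1,\dots,N$, the model of [1] minimizes
$$\frac12\sum_i d_{\mathcal M}^2(y_i^c,\hat y_i)+\lambda\sum_j\|v_j\|_p+\rho\sum_i\|g_i\|_{y_i}.\tag{4}$$
Here $\hat y_i=\mathrm{Exp}_p(\sum_jx_i^jv_j)$ is the prediction and $y_i^c=\mathrm{Exp}_{y_i}g_i$ is the corrected response. Define
$$\mathrm{sh}_s(w)=(1-s/\|w\|)_+\,w,\qquad \mathrm{clip}(w)=w/\max(1,\|w\|),$$
with $\mathrm{sh}_s(0)=0$. Both maps are nonexpansive. The implementation in [1, Section 3.5], without its stopping rule, is as follows.

**Algorithm 1 (PALMR with transported gradients).** For $k=0,1,\dots$, compute $q_i=P_{\hat y_ip}\mathrm{Log}_{\hat y_i}y_i^c$ at iterate $k$, and set

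1. $p^{k+1}=\mathrm{Exp}_{p^k}\big(c_k^{-1}\sum_iq_i\big)$;
2. $v_j^{k+1}=P_{p^kp^{k+1}}\,\mathrm{sh}_{\lambda/c_k}\big(v_j^k+c_k^{-1}\sum_ix_i^jq_i\big)$;
3. $g_i^{k+1}=\mathrm{sh}_{\rho/e_k}\big(g_i^k+e_k^{-1}P_{y_i^cy_i}\mathrm{Log}_{y_i^c}\hat y_i^{k+1}\big)$, where $y_i^c=\mathrm{Exp}_{y_i}g_i^k$.

### 2.3 The Pure-Circuit problem

PPAD is the class of search problems for which computing a Nash equilibrium is complete. An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. Cycles are allowed. The task is to assign values in $\{0,1,\bot\}$ subject to these rules.

- NOT: input $0$ forces output $1$, and input $1$ forces output $0$.
- NOR: two inputs equal to $0$ force output $1$, and any input equal to $1$ forces output $0$.
- PURIFY: at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

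By [13, Corollary 2.3], this problem is PPAD-complete even when the graph joining gate inputs to gate outputs is bipartite and has total degree at most three.

## 3 Our Approach

### 3.1 From fixed points to equations

Step 3 fixes $g_i$ exactly when $P_{y_i^cy_i}\mathrm{Log}_{y_i^c}\hat y_i\in\rho\,\partial\|g_i\|$. For $g_i=0$, this says $d_{\mathcal M}(y_i,\hat y_i)\le\rho$. Otherwise it says that $\hat y_i$ lies on the ray from $y_i$ through $y_i^c$, at distance $\rho$ beyond $y_i^c$. Therefore the unique solution satisfies
$$g_i=\mathrm{sh}_\rho(\mathrm{Log}_{y_i}\hat y_i),\qquad \mathrm{Log}_{\hat y_i}y_i^c=\rho\,\mathrm{clip}(\rho^{-1}\mathrm{Log}_{\hat y_i}y_i).\tag{5}$$

Introduce coordinates $\theta=(\theta_0,\dots,\theta_d)\in\mathcal S(n)^{d+1}$ by
$$p=e^{\rho\theta_0},\qquad v_j=\rho\,p^{1/2}\theta_jp^{1/2},$$
and write $y_i=e^{\rho z_i}$. The scaled residual of sample $i$, transported to $p$ and then to $I$, is $r_i=r(\theta_0,\sum_{j\ge1}x_i^j\theta_j,z_i)$. Put $x_i^0=1$ and, for $0\le j\le d$,
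$$m_j=\sum_i|x_i^j|,\qquad F_j(\theta)=\frac1{m_j}\sum_ix_i^j\,\mathrm{clip}(r_i).$$
Thus $\|F_j\|\le1$. Let $\lambda_0=0$, and $\lambda_j=\lambda/(\rho m_j)$ for $j\ge1$.

**Definition 1.** The *defect* of $\theta$ is
$$\Delta(\theta)=\max_{0\le j\le d}\big\|\theta_j-\mathrm{sh}_{\lambda_j}(\theta_j+F_j(\theta))\big\|.$$

The fixed points of Algorithm 1 are exactly the points with $\Delta=0$ and $g_i$ given by (5). When $\lambda=0$, the defect is $\max_j\|F_j\|$.

### 3.2 Connections to existing works

**Example 1.** Let $\mathrm{hub}(s)=s-\frac12+\frac12(1-s)_+^2$ be Huber's loss for $s\ge0$. Minimizing (4) over the $g_i$ gives $\rho^2\Psi$, where
$$\Psi=J+\sum_jm_j\lambda_j\|\theta_j\|,\qquad J=\sum_i\mathrm{hub}(\|r_i\|).$$
Define $\Delta^{\rm ex}$ like $\Delta$, with $F_j^{\rm ex}=-\nabla_jJ/m_j$ in place of $F_j$. Then $\Delta^{\rm ex}=0$ describes the critical points of $\Psi$. By (2), $F^{\rm ex}=F+O(\rho^2)$ on bounded sets. In a flat space the two coincide and the problem is convex.

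**Example 2.** For $\lambda=0$, the equations $F=0$ are the transported Huber equations of [4], with the cutoff held fixed at $\rho$. Theorem 1 therefore applies to them as well.

### 3.3 Complexity of the transported equations

**Assumption 1.** The data satisfy the following conditions.

(i) $d_{\mathcal M}(y_i,I)\le4\rho$ and $\sum_{j\ge1}|x_i^j|\le2$ for all $i$.

(ii) At least $2N/3$ samples have $x_i=0$.

(iii) For each $j\ge1$ we have $m_j>0$, and at least $2m_j/3$ samples have $x_i=\pm\mathbf 1_j$, where $\mathbf 1_j$ is the $j$th coordinate vector.

Condition (i) fixes the scale. Conditions (ii) and (iii) confine the solutions to
$$\mathcal B=\{\theta:\ \|\theta_0\|\le28,\ \|\theta_j\|\le224\text{ for }j\ge1\}.$$
They restrict the positive results and strengthen the lower bound. Let $\Pi_j$ be the projection onto the $j$th ball of $\mathcal B$.

**Algorithm 2 (regularized transported iteration).** Given $h>0$ and $\nu\ge0$, start at $\theta=0$ and repeat, for all $j$ simultaneously,
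$$\theta_j\leftarrow\Pi_j\,\mathrm{sh}_{h\lambda_j}\big(\theta_j+h(F_j(\theta)-\nu\theta_j)\big).$$

Our main result follows. All proofs are in the supplementary material after Section 5.

**Theorem 1.** *Let $n\ge2$. There are $c,C>0$, depending only on $n$, such that the following hold for every fixed rational $\rho\in(0,1]$ and $\lambda\ge0$, on data satisfying Assumption 1.*

1) *A point with $\Delta=0$ exists. With suitable $h$ and $\nu$, Algorithm 2 reaches $\Delta\le C\rho^4$ within $C\rho^{-8}\log(2N/\rho)$ iterations.*

2) *Given rational data, finding a point with $\Delta\le c\rho^4$ is PPAD-hard. This holds even if $\sum_ix_i=0$, each $x_i$ has at most three nonzero entries, and $\sum_ix_ix_i^\top$ has condition number at most two.*

3) *If $\rho\le c$ and $\varepsilon\in(0,1)$, then Algorithm 2 with $F^{\rm ex}$ in place of $F$, $\nu=0$ and suitable $h$ reaches $\Delta^{\rm ex}\le\varepsilon$ within $CN/\varepsilon^2$ iterations.*

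In 2), the manifold is fixed and the number $d$ of covariates grows. By 2) and 3), for small $\rho$ the transport approximation turns a tractable task into a PPAD-hard one.

### 3.4 Encoding a network in a data set

A *network* is a bipartite directed graph of total degree at most three, with node offsets $|\beta_j|\le1$ and arc weights $|A_\alpha|\le1$. It defines affine functions
$$G_j(t)=\beta_j+\sum_{\alpha=(l\to j)}A_\alpha t_l.$$
Give the nodes on one side the direction $\tau_j=(a+b)/\sqrt2$, and those on the other side $\tau_j=(a-b)/\sqrt2$. For either direction $\tau$, let $\tau'$ be the other one, and put
$$\ell=S\tau/\|S\tau\|,\qquad z^\pm(\tau)=r(0,-a,\pm2\ell).$$
Then $r(0,a,z^\pm)=\pm2\ell$. So $e^{\rho a}$ is the midpoint of the segment joining the two points $e^{\rho z^\pm}$, which has scaled length four, and $\|z^\pm\|\le3$. For a small $\eta>0$, define
$$\chi=\sqrt2\rho\coth(\sqrt2\rho),\qquad \mu=\frac{\chi}{1+\chi}\cdot\frac{\sigma(\sigma-1)}{1+\sigma^2},\qquad \Omega=\mu\kappa\eta^5.\tag{6}$$
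By (3), $c\kappa\le\mu\le C\kappa$.

We use one covariate for each node and one for each arc. The *basic samples* are listed below, with responses $y=e^{\rho z}$.

| Element | $x$ | $z$ |
|---|---|---|
| node $j$ | $\mathbf 1_j$ | $-\tau_j$ |
| | $\mathbf 1_j$ | $2\tau_j$ |
| | $\Omega\beta_j\mathbf 1_j$ | $2\tau_j$ |
| arc $\alpha=(l\to j)$ | $\mathbf 1_\alpha$ | $z^+(\tau_j)$ |
| | $\mathbf 1_\alpha$ | $z^-(\tau_j)$ |
| | $\mathbf 1_\alpha+\eta^2\mathbf 1_j-\kappa\eta^3A_\alpha\mathbf 1_l$ | $a$ |

For an even integer $Q\ge2$, take $Q/2$ copies of each basic sample $(x,z)$ and $Q/2$ copies of $(-x,-z)$. Then add $K$ *anchors*, which are samples with $x=0$ and $y=I$.

For small $\eta$ we have $2Q\le m_j\le3Q$ for $j\ge1$, so Assumption 1 holds once $K$ is large. The design is centered. Since degrees are bounded, $Q^{-1}\sum_ix_ix_i^\top$ is within $O(\eta^2)$, in operator norm, of a diagonal matrix with entries $2$ and $3$.

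The first two samples of a node let $t_j=\langle\theta_j,\tau_j\rangle$ slide in $[0,1]$. An arc $l\to j$ pushes $t_j$ with force about $\Omega A_\alpha t_l$, and its reaction on $t_l$ is only $O(\eta\Omega)$. The factor $\sigma-1$ in (6) shows that this coupling comes from curvature.

## 4 Cycling on Synthetic Data

Consider the directed four-cycle
$$G_1=\tfrac12-t_4,\qquad G_j=t_{j-1}-\tfrac12\quad(j=2,3,4).\tag{7}$$
Its data set has eight covariates. For $n=3$, the responses are diffusion tensors.

**Theorem 2.** *Let $n\ge2$. There is $e_-\ge1$, depending only on $n$, with the following property. For every $\rho\in(0,1]$, $\lambda\ge0$ and $e_+\ge e_-$, there are $\delta_0>0$ and a data set with $d=8$, satisfying Assumption 1, for which the following holds. Suppose that*
$$c_k\ge N,\qquad \sum_k1/c_k=\infty,\qquad e_-\le e_k\le e_+,$$
*and that $d_{\mathcal M}(p^0,I)$, $\|v_j^0\|$ and $\|g_i^0\|$ are all at most $\delta_0$. Then the iterates of Algorithm 1 are bounded, and*
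$$\liminf_k\|v_1^k\|_{p^k}\le0.1\rho,\qquad \limsup_k\|v_1^k\|_{p^k}\ge0.9\rho.$$
*This remains true if each response is moved by a distance of at most $\delta_0$.*

These step sizes are of the kind prescribed in [1], where $c_k$ and $e_k$ must exceed Lipschitz constants of the partial gradients. That rule forces $c_k\ge N$, because the loss is $N$-strongly convex in $p$ when all $v_j=0$. The initial point is also natural, since $I$ is the Karcher mean of the responses.

## 5 Conclusion and Future Work

Under Assumption 1, the transported equations of gross-error regression can be solved efficiently to order $\rho^4$, and a sufficiently large constant-factor improvement is PPAD-hard. Bounded iterates of the implemented algorithm need not converge. Neither statement contradicts the exact-gradient theorem of [1].

These are worst-case results, and the constants are far from practical. The constructions use many repeated samples, and their objective is nearly flat along the sliding directions. It remains to find statistical conditions on the data under which transport is safe. It is also open whether hardness persists in the model of [3], which has no gross-error term.

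## Supplementary Material

We write $f(w,z)=\mathrm{clip}(r(0,w,z))$. This function is Lipschitz on bounded sets, uniformly in $\kappa$.

### A. Proof of Theorem 1, parts 1) and 3)

**Lemma 1.** *Under Assumption 1, $\langle F_j,\theta_j/\|\theta_j\|\rangle\le-1/6$ in each of these cases:*

- *$j=0$ and $\|\theta_0\|\ge28$;*
- *$j\ge1$, $\|\theta_0\|\le28$ and $\|\theta_j\|\ge224$.*

*Consequently, $\Delta(\theta)<1/6$ implies $\theta\in\mathcal B$.*

*Proof.* Let $D\ge1$, $\|z\|\le D$ and $\|w\|\ge7D$. Half the squared scaled distance to $e^{\rho z}$ is 1-strongly convex along the ray from $I$ in direction $w$, and its initial slope is at least $-D$. Hence
$$\langle r(0,w,z),w/\|w\|\rangle\le D-\|w\|.$$
Also $1\le\|r(0,w,z)\|\le D+\|w\|$, so $\langle f(w,z),w/\|w\|\rangle\le-3/4$.

For $j=0$, apply this with $D=4$ to the samples with $x_i=0$, using $r(u,0,z)=r(0,u,z)$. For $j\ge1$, apply it with $D=32$ to the samples with $x_i=\pm\mathbf 1_j$, using $r(u,w,z)=r(0,w,r(u,0,z))$. In both cases the radial component of $F_j$ is at most $-\frac23\cdot\frac34+\frac13=-\frac16$.

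Finally, $\mathrm{sh}$ multiplies its argument by a number in $[0,1]$. So in both cases the radial component of $\mathrm{sh}_{\lambda_j}(\theta_j+F_j)$ is at most $\|\theta_j\|-1/6$. ∎

*Proof of 1).* Use the inner product $\langle\theta,\theta'\rangle_m=\sum_jm_j\langle\theta_j,\theta_j'\rangle$. Note that $m_j\ge1$ and $\sum_jm_j\le3N$.

Let $\delta$ denote the difference of a quantity between two points of $\mathcal B$, and put $s_i=\sum_{j\ge0}|x_i^j|\|\delta\theta_j\|$. By Cauchy–Schwarz, $\sum_is_i^2\le3\|\delta\theta\|_m^2$. By (2),
$$\delta r_i=-\sum_{j\ge0}x_i^j\delta\theta_j+\kappa\,\delta\mathcal E_i,\qquad\|\delta\mathcal E_i\|\le Ls_i,$$
where $L\ge1$ depends only on $n$. Put $f_i=\mathrm{clip}(r_i)$. Since clip is the projection onto a convex set, $\langle\delta f_i,\delta r_i\rangle\ge\|\delta f_i\|^2$. Therefore
$$\begin{aligned}-\langle\delta F,\delta\theta\rangle_m&=\sum_i\langle\delta f_i,\delta r_i-\kappa\,\delta\mathcal E_i\rangle\\&\ge\sum_i\big(\|\delta f_i\|^2-\kappa Ls_i\|\delta f_i\|\big)\ge-\tfrac34L^2\kappa^2\|\delta\theta\|_m^2.\end{aligned}$$
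Cauchy–Schwarz also gives
$$\|\delta F\|_m^2\le3\sum_i\|\delta f_i\|^2\le9(1+L)^2\|\delta\theta\|_m^2.$$

Take $\nu=L^2\kappa^2$. Then $\nu\,\mathrm{id}-F$ is $(\nu/4)$-strongly monotone and $M$-Lipschitz on $\mathcal B$, with $M=3(1+L)+L^2$. For $h=\nu/(4M^2)$, the update of Algorithm 2 is thus a contraction with factor $(1-\nu^2/(16M^2))^{1/2}$.

The map $\Pi_j\mathrm{sh}_{h\lambda_j}$ is the proximal map of $h\lambda_j\|\cdot\|$ restricted to the $j$th ball. So the fixed point satisfies
$$F_j-\nu\theta_j\in\lambda_j\partial\|\theta_j\|+\mathcal N_j,\tag{8}$$
where $\mathcal N_j$ is the normal cone of that ball. On the boundary of the ball, the right side has nonnegative radial component, which contradicts Lemma 1. Hence $\mathcal N_j=\{0\}$, and the fixed point has $\Delta\le224\nu$.

The defect is $O(1)$-Lipschitz on $\mathcal B$ for $\|\cdot\|_m$, and $\mathcal B$ has diameter $O(\sqrt N)$. This gives the iteration bound. Because the update is a contraction, $O(\log(2N/\rho))$ bits of precision suffice.

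For $\nu=0$, Brouwer's theorem gives a fixed point of the update. The same boundary argument shows that its defect is zero. ∎

*Proof of 3).* By (2),
$$F_j^{\rm ex}=\frac1{m_j}\sum_ix_i^j(\mathrm{id}-\kappa D\mathcal E_i)^\top f_i,$$
where the derivative is taken in $u$ for $j=0$, and in $w$ otherwise. As above, $F^{\rm ex}$ is $O(1)$-Lipschitz on $\mathcal B$ for $\|\cdot\|_m$. For small $\rho$, it satisfies Lemma 1 on the boundary of $\mathcal B$ with $-1/12$ in place of $-1/6$.

The iteration is now the proximal gradient method for $\Psi$ on $\mathcal B$. With a small constant $h$, each step $\theta\to\theta^+$ lowers $\Psi$ by at least $\|\theta^+-\theta\|_m^2/(2h)$. We have $\Psi\ge0$ and $\Psi(0)\le4N$. So one of the first $O(N/\varepsilon^2)$ steps is short enough that $\theta^+$ satisfies (8), with $F^{\rm ex}$ and $\nu=0$, up to an error of $\varepsilon/20$ in each block. The boundary is again excluded, so $\Delta^{\rm ex}(\theta^+)\le\varepsilon$. ∎

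### B. Analysis of the construction

Define
$$R_\tau(w)=f(w,-\tau)+f(w,2\tau),$$
$$\Gamma_\tau(w,\omega)=f(w,z^+(\tau))+f(w,z^-(\tau))+f(w+\omega,a).$$
For an arc $\alpha=(l\to j)$, put
$$\omega_\alpha=\eta^2\theta_j-\kappa\eta^3A_\alpha\theta_l,\qquad f_\alpha=f(\theta_\alpha+\omega_\alpha,a).$$
For each covariate $j$, let $\bar F_j$ be $m_jF_j/Q$ evaluated at $\theta_0=0$. Since $r$ is odd, the samples $(x,z)$ and $(-x,-z)$ contribute equally. For arcs and nodes respectively, this gives
$$\bar F_\alpha=\Gamma_{\tau_j}(\theta_\alpha,\omega_\alpha),\tag{9}$$
$$\bar F_j=R_{\tau_j}(\theta_j)+\Omega\beta_jf(\Omega\beta_j\theta_j,2\tau_j)+\eta^2\sum_{\alpha\text{ into }j}f_\alpha-\kappa\eta^3\sum_{\alpha\text{ out of }j}A_\alpha f_\alpha.\tag{10}$$
All constants in this section are independent of $\rho$, $\eta$ and the network.

**Lemma 2.** *Let $(R,Z)$ be $(R_\tau,[0,1]\tau)$ or $(\Gamma_\tau(\cdot,0),\{a\})$. On the ball $\|w\|\le225$,*
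$$c\,\mathrm{dist}(w,Z)\le\|R(w)\|\le C\,\mathrm{dist}(w,Z).$$
*Every Lipschitz path in this ball with $\|\dot w-R(w)\|\le\delta$ almost everywhere satisfies*
$$\mathrm{dist}(w(s),Z)\le C\big(e^{-cs}\,\mathrm{dist}(w(0),Z)+\delta\big).$$

*Proof.* Identify $w$ with $e^{\rho w}$. On the ball, Euclidean and scaled distances are uniformly comparable.

Let $d_\pm$ be the scaled distances from $w$ to the first two responses appearing in $R$. These responses are a distance $D\in\{3,4\}$ apart. Put
$$\begin{aligned}\Phi_0&=\mathrm{hub}(d_+)+\mathrm{hub}(d_-)-(D-1)\\&=(d_++d_--D)+\tfrac12(1-d_+)_+^2+\tfrac12(1-d_-)_+^2\ \ge0.\end{aligned}$$
It vanishes exactly on the set $\Sigma$ of points of the joining segment at distance at least one from both ends.

Project $w$ onto the segment. Let $d_0$ be its distance to the projection, and $d'_\pm$ the distances from the projection to the ends. Nonpositive curvature gives $d_\pm^2\ge d_0^2+d_\pm'^2$, so $d_++d_--D\ge cd_0^2$. The distance from $w$ to $\Sigma$ is at most $2d_0+\max_\pm(1-d_\pm)_+$. Hence $\Phi_0\ge c\,\mathrm{dist}(w,\Sigma)^2$.

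In the first case let $\Phi=\Phi_0$. In the second, add the Huber loss of the distance to $a$, noting that $a\in\Sigma$. In both cases $\Phi$ is $C^1$ and geodesically convex, vanishes on $Z$, and satisfies $\Phi\ge c\,\mathrm{dist}(w,Z)^2$.

The vector $R$ is the transport of $-\mathrm{grad}\,\Phi$ to $I$. Convexity therefore gives $\Phi\le C\|R\|\,\mathrm{dist}(w,Z)$. Moreover $R$ is Lipschitz and vanishes on $Z$. So $\sqrt\Phi$, $\|R\|$ and $\mathrm{dist}(w,Z)$ are comparable.

In the coordinate $w$, the gradient of $\Phi$ is $-S(w)R$. Along the path,
$$\dot\Phi\le-\|R\|^2+C\delta\|R\|\le-c\Phi+C\delta^2.$$
Integration proves the second claim. ∎

The next lemma establishes the one-way coupling.

**Lemma 3.** *Fix $\tau$. There are a smooth map $\phi$ with $\phi(0)=a$ and a symmetric operator $H\succeq0$ such that, in a neighborhood of $(a,0)$ independent of $\kappa$,*
$$\Gamma_\tau(w,\omega)=-(\mathrm{id}+H)S\,(w-\phi(\omega))+O\big((\|w-a\|+\|\omega\|)\,\|w-\phi(\omega)\|\big).\tag{11}$$
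*For small $t$ and $\omega'$, the map $\mathcal R(\omega)=f(\phi(\omega)+\omega,a)$ satisfies*
$$\|\mathcal R(t\tau+\omega')\|=O(\kappa t^2+\|\omega'\|).\tag{12}$$
*If $\eta$ is small, $|t|\le2\eta^2$, $|A|\le2$ and $\omega'=-\kappa\eta^3A\tau'+O(\kappa\eta^4)$, then*
$$\langle\mathcal R(t\tau+\omega'),\tau\rangle=\mu\kappa\eta^3A+O(\kappa^2\eta^4).\tag{13}$$

*Proof.* Near $(a,0)$, the first two terms of $\Gamma_\tau$ are unit vectors and the third is unclipped. So $\Gamma_\tau$ is smooth there, jointly with $\kappa\in[0,1]$.

Let $H$ be the Riemannian Hessian of $d_++d_-$ at $a$, transported to $I$. It is positive semidefinite and $H\ell=0$. It preserves $\mathrm{span}(a,b)$, because the corresponding plane is totally geodesic and contains both responses. In this plane, each distance function has Hessian $(\rho/\sqrt2)\coth(\sqrt2\rho)$ across the segment. Thus $H\ell^\perp=\chi\ell^\perp$, where $\ell^\perp$ is a unit normal to $\ell$ in $\mathrm{span}(a,b)$.

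Both $\mathrm{grad}(d_++d_-)$ and the third residual vanish at $a$, so differentiating the transport contributes nothing there. At $(a,0)$ we get
$$D_w\Gamma_\tau=-(\mathrm{id}+H)S,\qquad D_\omega\Gamma_\tau=-S.$$
The implicit function theorem gives $\phi$ with $\Gamma_\tau(\phi(\omega),\omega)=0$, and (11) follows. Compactness of $[0,1]$ makes the neighborhood and all derivative bounds uniform in $\kappa$. By the chain rule,
$$D\mathcal R(0)=-B,\qquad B=H(\mathrm{id}+H)^{-1}S.$$
In particular $B\tau=0$, while $B^\top\ell=0$.

For $\tau=(a+b)/\sqrt2$, take $\ell^\perp=(\sigma a-b)/\sqrt{1+\sigma^2}$. Then
$$\langle B\tau',\tau\rangle=\frac\chi{1+\chi}\langle S\tau',\ell^\perp\rangle\langle\ell^\perp,\tau\rangle=\mu.$$
Replacing $b$ by $-b$ gives the same value for the other direction.

It remains to control the errors as $\kappa\to0$. Put $f^\pm=f(\phi(\omega),z^\pm)$ and $\tilde\ell(\omega)=(f^+-f^-)/2$. Since $\mathcal R=-(f^++f^-)$ and $\|f^\pm\|=1$,
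$$\langle\mathcal R(\omega),\tilde\ell(\omega)\rangle=0.\tag{14}$$

At $\kappa=0$ we have $\phi(t\tau)=a-t\tau$, so $\mathcal R(t\tau)=0$ and $\tilde\ell(t\tau)=\tau=\ell$. For every $\kappa$, the function $t\mapsto\mathcal R(t\tau)$ vanishes at $0$ together with its derivative, and $\tilde\ell(0)=\ell$. Joint smoothness now gives
$$\mathcal R(t\tau)=O(\kappa t^2),\qquad\tilde\ell(t\tau)=\ell+O(\kappa|t|),\qquad\tau-\ell=O(\kappa).$$
Expanding in $\omega'$, we obtain
$$\mathcal R(t\tau+\omega')=-B\omega'+O(\kappa t^2+|t|\|\omega'\|+\|\omega'\|^2),$$
which proves (12).

Under the hypotheses of (13), $\mathcal R=\kappa\eta^3AB\tau'+O(\kappa\eta^4)$ and $\tilde\ell=\ell+O(\kappa\eta^2)$. By (14),
$$\langle\mathcal R,\tau\rangle=\langle\mathcal R,\tau-\tilde\ell\rangle=\kappa\eta^3A\langle B\tau',\tau-\ell\rangle+O(\kappa^2\eta^4).$$
Since $B^\top\ell=0$, this is (13). ∎

For an arc into $j$, $\phi$ denotes the map associated with $\tau_j$. Put $t_j=\langle\theta_j,\tau_j\rangle$ and $\psi(t)=(t-1)_+-(-t)_+$.

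**Lemma 4.** *Let $\eta$ be small. Suppose that $\mathrm{dist}(\theta_j,[0,1]\tau_j)\le\kappa\eta^3$ for all nodes, and $\|\theta_\alpha-\phi(\omega_\alpha)\|\le\kappa^2\eta^4$ for all arcs. Then every node satisfies*
$$\langle\bar F_j,\tau_j\rangle=-\psi(t_j)+\Omega\big(G_j(t)+O(\eta)\big).\tag{15}$$

*Proof.* We evaluate the four terms of (10) up to $O(\kappa^2\eta^6)=O(\Omega\eta)$. Write $\theta_j=t_j\tau_j+\xi$, where $\xi\perp\tau_j$ and $\|\xi\|\le\kappa\eta^3$.

For $z\in\{-\tau_j,2\tau_j\}$, the residual $r(0,t_j\tau_j,z)=z-t_j\tau_j$ is a multiple of $\tau_j$ of norm at least $1/2$. The gradient of its norm with respect to $w$ is $\pm S(t_j\tau_j)\tau_j=\pm\tau_j$. Adding $\xi$ therefore changes the norm by $O(\|\xi\|^2)$. It also changes the cosine of the angle with $\tau_j$ by $O(\|\xi\|^2)$. So the first term contributes $-\psi(t_j)+O(\kappa^2\eta^6)$.

The second term contributes $\Omega\beta_j+O(\Omega^2)$.

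For $\alpha=(l\to j)$, bipartiteness gives $\tau_l=\tau_j'$. Hence
$$\omega_\alpha=\eta^2t_j\tau_j-\kappa\eta^3A_\alpha t_l\tau_j'+O(\kappa\eta^5),\qquad f_\alpha=\mathcal R(\omega_\alpha)+O(\kappa^2\eta^4).$$
By (13), $\eta^2\langle f_\alpha,\tau_j\rangle=\Omega A_\alpha t_l+O(\kappa^2\eta^6)$. By (12), every $f_\alpha$ is $O(\kappa\eta^3)$, so the last term of (10) is $O(\kappa^2\eta^6)$. ∎

### C. Proof of Theorem 1, part 2)

Take a Pure-Circuit instance as in subsection 2.3. Form a network by assigning to each gate output the function

- $G=\frac12-t_l$ for NOT with input $l$;
- $G=\frac12-t_l-t_{l'}$ for NOR with inputs $l,l'$;
- $G=t_l-\frac13$ and $G=t_l-\frac23$ for the two outputs of PURIFY with input $l$.

Let $\eta$ be a small rational depending only on $n$, and put $\varepsilon=\kappa^2\eta^7=\eta^7\rho^4$. Choose an even $Q\ge\max(2,\lambda/(\rho\varepsilon))$. Let $N'$ be the number of samples other than anchors, and take $K=\lceil N'/\varepsilon\rceil$. For fixed $\rho$ and $\lambda$, the number of samples is linear in the size of the circuit.

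The construction uses a fixed finite list of responses and covariate values. Replace them by rational approximations of accuracy $\varepsilon$, measured in $z$ for responses. Keep the anchors, the covariate values $0$ and $\pm1$, and the pairing of $x$ with $-x$. This preserves Assumption 1 and the stated design properties. On $\mathcal B$, it changes each $m_jF_j/Q$, $j\ge1$, by $O(\varepsilon)$.

Now suppose that $\Delta(\theta)\le\varepsilon$. By Lemma 1, $\theta\in\mathcal B$.

*The intercept.* The anchors contribute $-K\,\mathrm{clip}(\theta_0)$ to $NF_0$. Thus
$$K\|\mathrm{clip}(\theta_0)\|\le N\varepsilon+N'\le3K\varepsilon,$$
and $\|\theta_0\|\le3\varepsilon$. For $j\ge1$, we have $\|F_j\|\le\varepsilon+\lambda_j\le2\varepsilon$. Hence every block of $\bar F(\theta)$ is $O(\varepsilon)$.

*The arcs.* Since $\omega_\alpha=O(\eta^2)$, Eq. (9) and Lemma 2 give $\theta_\alpha=a+O(\eta^2)$. Then (11) gives $\theta_\alpha-\phi(\omega_\alpha)=O(\varepsilon)$.

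*The nodes.* Let $\delta=\max_j\mathrm{dist}(\theta_j,[0,1]\tau_j)$. Each $\omega_\alpha$ has the form $t\tau_j+\omega'$, with $|t|\le\eta^2$ and $\omega'=O(\eta^2\delta+\kappa\eta^3)$. By (12), $f_\alpha=O(\eta^2\delta+\kappa\eta^3)$. Eq. (10) and Lemma 2 then yield $\delta=O(\eta^4\delta+\kappa\eta^5)$. For small $\eta$, it follows that $\delta=O(\kappa\eta^5)$.

Lemma 4 now applies and gives $\psi(t_j)/\Omega=G_j(t)+O(\eta)$. Consequently $t_j\in[-0.01,1.01]$, and
$$G_j(t)\ge\tfrac16\ \Rightarrow\ t_j>1,\qquad G_j(t)\le-\tfrac16\ \Rightarrow\ t_j<0.\tag{16}$$

*Decoding.* Compute each $t_j$ to within $0.01$. Assign $0$ if the result is at most $0.1$, assign $1$ if it is at least $0.9$, and assign $\bot$ otherwise. A node with value $0$ has $t_j\le0.11$, and one with value $1$ has $t_j\ge0.89$.

Whenever the inputs of a gate force an output, the corresponding $G$ therefore has the required sign and absolute value above $0.2$. By (16), that output is correct. The two functions of a PURIFY gate differ by $1/3$, so one has absolute value at least $1/6$, and its output is in $\{0,1\}$. All gates are satisfied, which proves the claim with $c\le\eta^7$. ∎

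### D. Proof of Theorem 2

Use the network (7). We first choose $\eta$ small depending on $n$ and $\rho$, then an even $Q\ge\max(2,2\lambda/(\rho\eta^7))$, and finally $K$ large.

**Lemma 5.** *Let $(\theta_1,\dots,\theta_8)(s)$, $s\ge0$, be a Lipschitz path. Suppose that every block satisfies $\|\theta_j(s)\|\le224$, $\|\theta_j(0)\|\le\eta^7$ and, almost everywhere,*
$$\|\dot\theta_j-\bar F_j(\theta)\|\le\eta^7.\tag{17}$$
*If $\eta$ is small enough, depending on $n$ and $\rho$, then each of $\|\theta_1\|\le0.06$ and $\|\theta_1\|\ge0.95$ holds at arbitrarily late times.*

*Proof.* Let $s_1=C\log(1/\eta)$ with $C$ large. We first show that Lemma 4 applies for $s\ge3s_1$.

For an arc, $\dot\theta_\alpha=\Gamma_{\tau_j}(\theta_\alpha,0)+O(\eta^2)$. By Lemma 2, $\theta_\alpha-a$ and $f_\alpha$ are $O(\eta^2)$ for $s\ge s_1$.

From then on, nodes satisfy $\dot\theta_j=R_{\tau_j}(\theta_j)+O(\eta^4)$. By Lemma 2, $\mathrm{dist}(\theta_j,[0,1]\tau_j)$ and $\dot\theta_j$ are $O(\eta^4)$ for $s\ge2s_1$. In particular, $\dot\omega_\alpha=O(\eta^6)$.

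By (11), $\xi=\theta_\alpha-\phi(\omega_\alpha)$ then obeys
$$\dot\xi=-(\mathrm{id}+H)S\xi+O(\eta^2\|\xi\|+\eta^6).$$
So $\frac d{ds}\langle\xi,S\xi\rangle\le-c\langle\xi,S\xi\rangle+C\eta^{12}$, and $\xi=O(\eta^6)$ for $s\ge3s_1$. For $\eta$ small relative to $\kappa$, Lemma 4 gives
$$\dot t_j=-\psi(t_j)+\Omega\big(G_j(t)+O(\eta)\big),\qquad s\ge3s_1.\tag{18}$$

Before this time, nodes satisfy $\dot\theta_j=R_{\tau_j}(\theta_j)+O(\eta^2)$, and they start within $\eta^7$ of $[0,1]\tau_j$. Lemma 2 gives $\dot\theta_j=O(\eta^2)$. Thus $t_j(3s_1)=O(\eta^2\log(1/\eta))$.

Put $Y_j=1-2t_j$ for $j=1,\dots,4$, and extend to all integers by $Y_{j+4}=-Y_j$. Let a prime denote the derivative with respect to $\Omega s$. By (7), (18) and the sign of $\psi$, for every integer $j$,
$$Y_j\le1\quad\Longrightarrow\quad Y_j'\ge Y_{j-1}-0.01.\tag{19}$$
Say that the path is in *phase $j$* if $Y_j\ge1/4$ and $Y_{j+1},Y_{j+2},Y_{j+3}\ge0.9$. At time $3s_1$ it is in phase 1.

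Starting in phase $j$, follow the path until $Y_j=-0.9$ or $Y_{j+1}=1/4$. On this interval, (19) keeps $Y_{j+2}$ and $Y_{j+3}$ at least $0.9$. Applied to $Y_{j+4}=-Y_j$, it gives $Y_j'\le-0.89$, so the interval is finite.

While $Y_j\ge0.01$, we still have $Y_{j+1}\ge0.9$. Afterwards, $\min(Y_{j+1},1)$ falls by at most
$$\frac1{0.89}\int_{-0.9}^{0.01}(0.01-y)\,dy<0.47.$$
So $Y_{j+1}$ stays above $1/4$, and the interval ends in phase $j+1$.

The phases therefore continue forever, and their times tend to infinity because the path is Lipschitz. Hence $t_1\le0.05$ and $t_1\ge0.95$ both occur at arbitrarily late times. Since $\mathrm{dist}(\theta_1,[0,1]\tau_1)=O(\eta^4)$, the claim follows. ∎

It remains to show that Algorithm 1 produces such a path.

*The gross-error update.* Put
$$\gamma_i=\rho^{-1}y_i^{-1/2}g_iy_i^{-1/2},\qquad\zeta_i=\rho^{-1}\log(y_i^{-1/2}\hat y_iy_i^{-1/2}).$$
Step 3 becomes $\gamma_i^{k+1}=T_{e_k}(\gamma_i^k,\zeta_i^{k+1})$, where
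$$T_e(\gamma,\zeta)=\mathrm{sh}_{1/e}\big(\gamma+r(0,\gamma,\zeta)/e\big).$$
For $e\ge1$ and $\vartheta\in[0,1]$, direct substitution gives
$$T_e(\vartheta\,\mathrm{sh}_1\zeta,\zeta)=\big(\vartheta+(1-\vartheta)/e\big)\,\mathrm{sh}_1\zeta.\tag{20}$$

Suppose that $\gamma$ and $\zeta$ commute. In a common eigenbasis, $D_\gamma r(0,\gamma,\zeta)$ multiplies each entry by a negative number. Indeed, by (1), that number is the product of a divided difference of $s\mapsto\exp(-\rho s/2)$, a sum of two exponentials, and a divided difference of $\rho^{-1}\log$. At $\kappa=0$ it is $-1$.

By compactness, whenever $\|\zeta\|\le500$ and $\gamma$ is within distance $c$ of the segment $[0,\mathrm{sh}_1\zeta]$, we have $\langle D_\gamma r\,\xi,\xi\rangle\le-c\|\xi\|^2$ and $\|D_\gamma r\|\le C$. So there is $e_-\ge1$, depending only on $n$, such that $T_e(\cdot,\zeta)$ is $(1-c/e)$-Lipschitz on this convex set for all $e\ge e_-$.

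*The induction.* Take $\delta_0=\rho/K$, and allow the responses to be moved by $\delta_0$. Let $O_*$ allow constants that depend on $n,\rho,\lambda,\eta,Q,e_+$, but not on $K$, $k$ or the step sequences. Define
$$\vartheta_0=0,\qquad\vartheta_{k+1}=\vartheta_k+(1-\vartheta_k)/e_k,$$
so that $1-\vartheta_k\le(1-1/e_+)^k$. We claim that there are constants $C_1,C_2\ge1$, of size $O_*(1)$, such that for large $K$ and all $k$:

(a) $\|\theta_0^k\|\le C_1/K$;

(b) $\|\gamma_i^k\|\le1/K$ for anchors, and $\epsilon_i^k:=\|\gamma_i^k-\vartheta_k\mathrm{sh}_1\zeta_i^k\|\le C_2/K$ for the other samples;

(c) $\|\theta_j^k\|\le224$ for $j\ge1$.

These hold at $k=0$. Assume them up to step $k$, with $K\ge\max(C_1,C_2)$. All quantities then lie in a bounded set independent of $C_1$ and $C_2$.

The corrected response of an anchor is within $2\rho/K$ of $I$. Thus $\sum_iq_i=K\,\mathrm{Log}_{p^k}I+O_*(1)$. Since $c_k\ge K$,
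$$\|\theta_0^{k+1}\|\le(1-K/c_k)\|\theta_0^k\|+O_*(1/c_k).$$
This proves (a), with $C_1$ at least the implied constant. It also follows that $\theta^{k+1}-\theta^k=O_*(1/c_k)$, and so $\zeta_i^{k+1}-\zeta_i^k=O_*(1/K)$. These constants do not depend on $C_2$.

For anchors, $\gamma_i^k$ and $\zeta_i^{k+1}$ are $O_*(1/K)$, while the shrinkage is at least $1/e_+$. Hence $\gamma_i^{k+1}=0$. For the other samples, $\|\zeta_i^{k+1}\|\le500$, and (20) together with the Lipschitz bound gives
$$\epsilon_i^{k+1}\le(1-c/e_+)\big(\epsilon_i^k+O_*(1/K)\big).$$
This proves (b) for a suitable $C_2$.

In our coordinates, the transport in step 2 is a linear isometry that depends smoothly on $(\theta_0^k,\theta_0^{k+1})$. It is the identity if $\theta_0^k=0$ or if $\theta_0^{k+1}=\theta_0^k$. So it differs from the identity by
$$O(\|\theta_0^k\|\,\|\theta_0^{k+1}-\theta_0^k\|)=O_*(1/(Kc_k)).$$
Combining this with (5), (a) and (b), we obtain for $j\ge1$
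$$\theta_j^{k+1}=\theta_j^k+\frac Q{c_k}\big(\bar F_j(\theta^k)+\xi_j^k\big),\qquad\|\xi_j^k\|\le\frac\lambda{\rho Q}+O(1-\vartheta_k)+O_*(1/K).$$

Choose $k_0$, independently of $K$, so that the middle term is at most $\eta^7/4$ for $k\ge k_0$. Up to step $k_0$ we have $\theta^k=O_*(1/K)$, so (c) holds and $\|\theta_j^{k_0}\|\le\eta^7$.

From step $k_0$ on, interpolate the iterates linearly, giving step $k$ the duration $Q/c_k\le Q/K$. For large $K$, the interpolated path satisfies (17). By Lemma 1, the radial component of $\bar F_j$ is at most $-1/3$ when $\|\theta_j\|\ge224$. The path therefore cannot leave these balls. This proves (c) and closes the induction.

The iterates are bounded by (a)–(c). Since $\sum_k1/c_k=\infty$, the path is defined for all times, and Lemma 5 applies. Every point of the path is within $O_*(1/K)$ of an iterate, and $\|v_1^k\|_{p^k}=\rho\|\theta_1^k\|$. The theorem follows. ∎
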